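# Memoryless Feedback Control of Plants with Arbitrary Relative Degree and Given Restrictions on the Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which linear plants with scalar input and output can be kept within arbitrary time-varying output bounds by a memoryless law $u=k(t,y)$. The bounds are bounded Lipschitz functions a positive distance apart. The state must remain bounded, and the sizes of the initial state and of the disturbance are unknown. Let the plant be controllable and observable, with an input disturbance among its disturbances. Then such a law exists if and only if the plant is minimum phase and one of two conditions holds: the relative degree is one, or the sum of the poles is less than the sum of the zeros and no disturbance enters $\dot y$ directly. A single law, built from the bounds alone, serves all such plants of relative degree two or of odd relative degree, whatever their order, parameters and control direction. For even relative degree four or more, our construction needs the high-frequency gain to lie in a known countable set. The control signal is bounded but may be very large.

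## 1. Introduction

Many control tasks specify a corridor in which the output must stay during the transient as well as in the steady state. The task is hardest when only the output is measured and neither the initial state nor the size of the disturbance is known.

Miller and Davison (1991) obtain arbitrarily good transients for minimum-phase plants with scalar input and output. However, their controller has an internal state: it is a linear compensator with a switching logic.

The funnel controller of Ilchmann et al. (2002) is a function of time and of the current output only, but it applies to relative degree one. For a higher relative degree $\rho$, the known designs measure the state (Bechlioulis and Rovithakis, 2008), measure output derivatives (Berger et al., 2021), or add dynamics. The dynamics may be a filter with backstepping (Ilchmann et al., 2007), a cascade of pre-compensators (Lanza, 2022), or an input filter with $\rho-1$ stages (Schaa and Berger, 2026). See Berger et al. (2025) for a survey. Damped second-order systems are a classical exception, since a potential barrier confines their position (Khatib, 1986).

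Furtat (2019) treats independent upper and lower bounds by a change of the output coordinate. The same division appears there. Static output feedback is used for relative degree one, and for higher relative degree it is followed by a filter built from the plant model. This raises the question of when a filter is needed at all.

Memoryless time-varying feedback has been studied for stabilization, in vibrational control (Meerkov, 1980) and in Brockett's problem (Brockett, 1999; Leonov, 2002; Moreau and Aeyels, 2004). We take two ideas from that work: fast periodic gains, and the obstruction given by Liouville's formula. However, a linear law with locally bounded gain cannot enforce fixed bounds against disturbances of arbitrary size.

In the present paper we answer the question for linear plants with scalar input and output. A high relative degree is not an obstacle to memoryless control. Beyond minimum phase and the way the disturbance enters, only the sign of the sum of the zeros minus the sum of the poles matters. Unlike the designs above, our law uses no derivatives and no controller state at any relative degree. It needs no plant data, except for the gain when the relative degree is even and at least four.

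Section 2 states the problem. Section 3 gives the criterion and reduces its sufficiency to the construction of one pair of walls. Section 4 builds the walls for relative degree one and two. Section 5 proves a controllability property of a chain of integrators, which Section 6 uses for all higher relative degrees.

*Notations.* The vectors $e_1,\dots,e_\rho$ form the standard basis of $\mathbb R^\rho$. The matrix $N$ has ones on the superdiagonal and zeros elsewhere, and $E=e_\rho e_1^{\rm T}$. We write $p=d/dt$, and a prime denotes the derivative with respect to an argument other than $t$. The *jet* of a function $Y$ is $col\{Y,Y',\dots,Y^{(\rho-1)}\}$. Finally, $s_+=\max\{s,0\}$, and $F_0(Y)=(\min\{Y,2-Y\})_+$ is the tent function.

## 2. Problem formulation

The plant is

$$\dot x=Ax+Bu+Df,\qquad y=Lx, \tag{1}$$

where $x\in\mathbb R^n$ is not measured, $u,y\in\mathbb R$, and $f(t)\in\mathbb R^l$ is measurable and bounded by an unknown constant. We assume controllability of $(A,B)$ and observability of $(L,A)$.

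Write $L(pI-A)^{-1}B=R(p)/Q(p)$ with $Q(p)=\det(pI-A)$. The roots of $Q$ are the poles and the roots of $R$ are the zeros. The expansion at infinity

$$\frac{Q(p)}{R(p)}=\frac1b\left(p^\rho+\sigma p^{\rho-1}+\dots\right)$$

defines the relative degree $\rho\ge1$, the high-frequency gain $b\neq0$, and the number

$$\sigma=(\text{sum of the zeros})-(\text{sum of the poles}).$$

The restrictions are given by the set

$$\mathcal Y=\{(t,y):\ t\ge0,\ \underline g(t)<y<\overline g(t)\}, \tag{2}$$

where $\underline g$ and $\overline g$ are bounded and Lipschitz, and $\inf(\overline g-\underline g)>0$.

A *memoryless law* is a feedback $u=k(t,y)$, where $k$ is continuous on $\mathcal Y$ and locally Lipschitz in $y$. It may depend on $t$ even when the bounds are constant. It *achieves the goal* if, for every $x(0)$ with $(0,y(0))\in\mathcal Y$ and every bounded $f$, the solution exists for all $t\ge0$, satisfies $(t,y(t))\in\mathcal Y$, and is bounded.

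## 3. Main result

Consider two conditions on the plant:

(a) all zeros have negative real parts;

(b) either $\rho=1$, or $\sigma>0$ and $LD=0$.

**Theorem 1.**

*(i) Let a set $\mathcal Y$ and an at most countable set $\mathcal G\subset\mathbb R\setminus\{0\}$ be given. There is a memoryless law, depending only on $\mathcal Y$ and $\mathcal G$, that achieves the goal for every plant (1) satisfying (a) and (b), provided that $b\in\mathcal G$ when $\rho$ is even and $\rho\ge4$. Along every solution, $u$ is bounded and $y$ stays at a positive distance from both bounds.*

*(ii) Let $B\in\operatorname{im}D$, and let (a) or (b) fail. Then there is a set $\mathcal Y$ for which no memoryless law achieves the goal. If the plant has no zero on the imaginary axis, this holds for every $\mathcal Y$.*

Taking $\mathcal G=\{b\}$ shows that (a) and (b) are necessary and sufficient for any given plant with $B\in\operatorname{im}D$.

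*Example 1.* Consider $\dddot y+a_1\ddot y+a_2\dot y+a_3y=bu+f$, for which $\sigma=a_1$. One memoryless law works for all $a_1>0$, all $b\ne0$ and all $a_2,a_3$. For $a_1\le0$ no memoryless law works. The nominal and perturbed matrices in Example 7 of Furtat (2019) have $a_1=3$ and $a_1=-3$.

*Example 2.* Let $R/Q=(p+z)/(p+1)^3$ with $z>1$, and let $D=B$. The plant is stable and minimum phase, and $\sigma=3-z$. A memoryless law exists exactly when $z<3$.

For the proof we use Byrnes–Isidori coordinates (see Berger et al., 2025). They split the plant into a block with transfer function $1/(p^\rho+\sigma p^{\rho-1}+\dots)$ of order $\rho$, and a block driven by $y$ whose eigenvalues are the zeros. Put $a=\sigma/\rho$. Written in powers of $p+a$, the denominator has no term of degree $\rho-1$. Taking the first block in observer form with respect to $p+a$, we obtain

$$\dot\zeta=(N-aI)\zeta+e_\rho bu+d,\qquad y=\zeta_1, \tag{3}$$

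$$d=qy+e_\rho L_\eta\eta+D_\zeta f,\qquad \dot\eta=A_\eta\eta+B_\eta y+D_\eta f, \tag{4}$$

where $q_1=0$. In particular, $d_1=LDf$ when $\rho\ge2$.

Part (i) rests on the following statement, proved in Sections 4–6.

**Theorem 2.** *For each $\rho\ge1$ there is a compact set $\mathcal B_\rho\subset[1/2,2]$ with the property below. It is a neighbourhood of $1$ if $\rho$ is odd or $\rho=2$, and it equals $\{1\}$ otherwise.*

*Let $\gamma^-,\gamma^+$ be smooth and bounded, with each derivative bounded and $\inf(\gamma^+-\gamma^-)>0$. Let $\delta>0$ and $W\ge1$. Then there is a bounded Lipschitz function $k(t,y)$ that vanishes outside the strips*

$$\gamma^--\delta<y<\gamma^-,\qquad \gamma^+<y<\gamma^++\delta,$$

*and for which every solution of*

$$\dot\zeta=(N-aI)\zeta+e_\rho\beta k(t,y)+d(t),\qquad y=\zeta_1, \tag{5}$$

*satisfies $\gamma^--\delta<y<\gamma^++\delta$ for all $t\ge0$, whenever*

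$$\beta\in\mathcal B_\rho,\quad a\in[1/W,W],\quad |d(t)|\le W,\quad |\zeta(0)|\le W,\quad \gamma^-(0)\le y(0)\le\gamma^+(0),$$

*and $d_1=0$ if $\rho\ge2$.*

**Proof of Theorem 1.** *(i)* We place ever stronger walls ever closer to the bounds. They run through a dense list of candidate plants, as in Mårtensson (1985).

Take $0<\delta_1<\inf(\overline g-\underline g)/8$ and $\delta_{j+1}=\delta_j/4$. Mollification gives functions $\gamma_j^\pm$ as in Theorem 2 with

$$|\gamma_j^+-(\overline g-3\delta_j)|\le\delta_j,\qquad |\gamma_j^--(\underline g+3\delta_j)|\le\delta_j .$$

The corresponding strips of width $\delta_j$ are disjoint, and they lie at distances between $\delta_j$ and $4\delta_j$ from the bounds.

Let the sequence $(\rho_j,b_j)$ contain every pair from $\mathbb N\times(\mathcal G\cup(\mathbb Q\setminus\{0\}))$ infinitely often. Define $k_j$ recursively by Theorem 2, with the data $\rho_j,\gamma_j^\pm,\delta_j$ and

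$$W_j=j+2|b_j|\sum_{i<j}\sup|k_i/b_i| .$$

The sum $k=\sum_jk_j/b_j$ is locally finite on $\mathcal Y$, so it is a memoryless law.

Fix a plant as in (i), an initial state and a disturbance. If $\rho=1$, replace $a$ by $1$ in (3) and move the difference into $d$. While the solution exists, $y$ is bounded. By (a), $\eta$ and $d$ are then bounded too. Choose $j$ such that $\rho_j=\rho$, $b/b_j\in\mathcal B_\rho$, and

$$|d|\le j,\quad|\zeta(0)|\le j,\quad a\in[1/j,j],\quad\gamma_j^-(0)\le y(0)\le\gamma_j^+(0).$$

In the region $\gamma_j^--\delta_j<y<\gamma_j^++\delta_j$ the terms $k_i$ with $i>j$ vanish. The terms with $i<j$ add at most $W_j-j$ to $|d_\rho|$. By Theorem 2, $y$ never leaves this region. Hence $u$ is bounded, and so is $\zeta$, because $N-aI$ is Hurwitz.

*(ii)* Suppose (a) fails, and take $f=0$. Let $v^{\rm T}A_\eta=s_0v^{\rm T}$ with $v\ne0$ and $\operatorname{Re}s_0\ge0$. Controllability gives $v^{\rm T}B_\eta\neq0$, and $h=v^{\rm T}\eta$ satisfies $\dot h=s_0h+v^{\rm T}B_\eta y$.

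If $\operatorname{Re}s_0>0$, then for any $\mathcal Y$ the function $h$ is unbounded when $|h(0)|$ is large. If $s_0=i\omega$, take the restrictions $|y-2\cos\omega t|<1/2$. Then $\operatorname{Re}\int_0^te^{-i\omega s}y\,ds\ge t/2-O(1)$, and $h$ is again unbounded.

Now suppose (a) holds and (b) fails. Then $\rho\ge2$, so $LB=0$ and the field $Bk(t,Lx)$ has zero divergence for every law $k$.

We use a consequence of Liouville's formula. If the divergence of a system is a positive continuous function of the state, then almost no initial state gives a global bounded solution. Indeed, consider the initial states whose solutions stay in a given ball forever. The flow multiplies the volume of this set by at least $e^{ct}$ with $c>0$, so its volume is zero.

If $LD\ne0$, put $f=c(LD)^{\rm T}y$. The divergence of the closed loop is $\operatorname{tr}A+c|LD|^2$, which is positive for large $c$.

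If $\sigma\le0$, choose $f_0$ with $Df_0=B$ and put $f=f_0(\arctan\zeta_\rho-L_\eta\eta)/b$. Then the $\zeta$-equation is closed, and its divergence is $-\sigma+(1+\zeta_\rho^2)^{-1}>0$. Also $D_\eta f=0$, so $\eta$ is bounded while $y$ is.

In both cases some solution violates the goal, and $f$ is bounded along it. Regard this $f$ as a function of time, extended by zero if necessary. It is an admissible disturbance that produces the same solution. Theorem 1 is proved. ∎

**Remark 1.** The proof of (i) uses only the form (3), with $d$ bounded while $y$ is bounded. So $f$ may contain nonlinearities with this property, or a bounded nominal control if $B\in\operatorname{im}D$. For small $\delta_1$ the law acts only near the bounds. The condition $LD=0$ can be dropped if $LDf(t)$ is Lipschitz: replace $\zeta_2$ by $\zeta_2+d_1$.

## 4. Memoryless control for plants with relative degree one and two

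**Proof of Theorem 2 for $\rho\le2$.** Put $\mathcal B_1=\mathcal B_2=[1/2,2]$. For $\rho=1$ take

$$k=KF_0\big(2(\gamma^--y)/\delta\big)-KF_0\big(2(y-\gamma^+)/\delta\big).$$

For large $K$, the middle line of each strip can be crossed only inwards.

For $\rho=2$ put

$$h=\frac{\gamma^+-\gamma^-}2,\quad z=\frac{y-(\gamma^++\gamma^-)/2}{h},\quad P=h^2\dot z,\quad U(z)=\frac K2(|z|-1)_+^2 .$$

Take $k=-h^{-3}U'(z)$, cut off to zero across the outer halves of the strips. Until $y$ reaches these halves, (5) gives

$$\dot z=P/h^2,\qquad \dot P=-2aP-\beta U'(z)/h^2+O(1).$$

Here and below the constants do not depend on $K$.

Let $\nu=\inf h^2/W$ and $V=P^2/2+\beta U+\nu zP$. Since $zU'\ge2U$ and $\nu/h^2\le a$,

$$\dot V\le-aP^2-2\nu\beta U/h^2+O(|P|+1)\le-c_1V+c_2,\qquad c_1>0 .$$

Initially $U=0$, so $V$ and $U$ are bounded independently of $K$. The distance from $y$ to $[\gamma^-,\gamma^+]$ equals $h\sqrt{2U/K}$. For large $K$ it stays below $\delta/4$. ∎

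## 5. Time-varying gains for a chain of integrators

Let $\rho\ge3$ and consider

$$Y^{(\rho)}=\kappa(\tau)Y,\qquad\text{that is,}\qquad Z'=(N+\kappa(\tau)E)Z . \tag{6}$$

The form $\omega(z,\tilde z)=\sum_i(-1)^{i-1}z_i\tilde z_{\rho+1-i}$ is preserved by $e^{\tau N}$. It is symmetric for odd $\rho$. For even $\rho$ it is symplectic and is preserved by (6). Let $\Gamma$ be $SL(\rho,\mathbb R)$ for odd $\rho$, and the symplectic group of $\omega$ for even $\rho$. All transition matrices of (6) lie in $\Gamma$.

A *gain* is a smooth function $\kappa$ on an interval $[0,\theta]$, $\theta>0$, that vanishes near both ends. It is *admissible* if the solution $\phi$ of (6) with initial jet $e_1$ is positive on $[0,\theta]$.

**Theorem 3.** *Let $\rho\ge3$. Every $M\in\Gamma$ with $Me_1=ce_1$, $c>0$, is the transition matrix of an admissible gain.*

**Remark 2.** We follow the semigroup approach to controllability of Jurdjevic and Kupka (1981). For semigroups containing a root subgroup, see El Assoudi-Baikari (2018). Because of the constraint $\phi>0$, we give a direct proof.

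**Proof.** Any two jets with positive first entries are the end jets of a smooth positive function $\phi$ that is a polynomial of degree less than $\rho$ near the ends. The gain $\phi^{(\rho)}/\phi$ carries the first jet to the second, and we call it a *connecting gain*. Near a given pair of jets it can be chosen continuously, by correcting $\phi$ with cut-off polynomials.

A connecting gain reduces the theorem to the case $c=1$. Let $G=\{M\in\Gamma:Me_1=e_1\}$, which is a connected group. The transition matrices of admissible gains that lie in $G$ form a semigroup $S$. We must show that $S=G$.

*Step 1: $S$ has nonempty interior in $G$.* Write $v\otimes w$ for the map $z\mapsto\omega(z,w)v$, and put $v_t=e^{tN}e_\rho$. The Lie algebra generated by $N$ and $E$ contains $e^{tN}Ee^{-tN}=v_t\otimes v_t$, and

$$[v_s\otimes v_s,\ v_t\otimes v_t]=\frac{(t-s)^{\rho-1}}{(\rho-1)!}\big(v_s\otimes v_t+(-1)^\rho v_t\otimes v_s\big).$$

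Any $\rho$ distinct vectors $v_t$ form a basis. So the algebra contains all $v\otimes w+(-1)^\rho w\otimes v$, and these span the Lie algebra of the form $\omega$. For odd $\rho$, the traceless $\omega$-symmetric matrices are an irreducible module over that algebra, and $E$ is one of them. Thus in both cases $N$ and $E$ generate the Lie algebra of $\Gamma$.

By the accessibility theorem (Krener, 1974), there are $X_1,\dots,X_m\in\{N,N+E\}$, $m=\dim\Gamma$, such that the map

$$(t_1,\dots,t_m)\mapsto e^{t_mX_m}\cdots e^{t_1X_1}$$

is a local diffeomorphism at some point with all $t_i>0$. This product corresponds to a function $\kappa$ with values $0$ and $1$. Replace its unit blocks by smooth nonnegative bumps close to them in $L^1$. The map changes uniformly little, so by Brouwer's theorem its image still contains a ball in $\Gamma$. The new gains are admissible, since $\kappa\ge0$.

Let $M_0$ be the centre of the ball. Append a fixed connecting gain from $M_0e_1$ to $e_1$, with transition matrix $M_1$. For matrices near $M_0$ the combined gain is still admissible. So $S$ contains a neighbourhood of $M_1M_0$ in $G$.

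It now suffices to prove that the closure $\bar S$ equals $G$. Indeed, for any $g\in G$ the open set $g(\operatorname{int}S)^{-1}$ then meets $S$, so $g\in S$.

*Step 2: the case $\rho=3$.* Let $h\not\equiv0$ be smooth, with compact support in $(0,1)$ and zero mean. Put $\phi=\exp\int_0^\tau h$ and $\kappa=\phi'''/\phi$. If $Y$ solves (6), then $V=\phi^{3/2}(Y/\phi)'$ solves

$$V''+q_hV=0,\qquad q_h=\tfrac32h'+\tfrac34h^2 .$$

Near both ends, $(V,V')=(Y',Y'')$. So the monodromy of this equation is the action of the transition matrix on $\mathbb R^3/\mathbb Re_1$.

By the Lyapunov–Borg criterion (Borg, 1949), all solutions of the periodically extended equation are bounded if $\int_0^1q_h>0$ and $\int_0^1|q_h|\le4$. Both conditions hold for small multiples of $h$. The monodromy is then close to a nontrivial unipotent matrix, so it is not $\pm I$. Its eigenvalues are therefore nonreal and of modulus one, and they tend to $1$ with the multiple. For some multiple they are not roots of unity. The closure of the positive powers of the transition matrix is then a circle group $\mathcal K\subset\bar S$, which acts on the quotient by rotations in a suitable basis.

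Take $g\in\operatorname{int}S$. As $R$ makes a half-turn in $\mathcal K$, the trace of $Rg$ on the quotient changes sign, so it vanishes for some $R$. Then $Rg$ has eigenvalues $1,\pm i$, and $I=(Rg)^4$ is interior to $\bar S$. Since $G$ is connected, $\bar S=G$.

*Step 3: transvections for $\rho\ge4$.* Fix $\alpha\in\mathbb R$ and take $\epsilon>0$ with $|\alpha|\epsilon<1$. Connect $e_1$ to the jet of $\tau^2+\epsilon$ at $\tau=-1$. On $[-1,1]$, apply a narrow smooth pulse of area $\alpha$ at $\tau=0$. Then connect back to $e_1$. As the pulse narrows, the solution on $[-1,1]$ tends to

$$\tau^2+\epsilon+\alpha\epsilon\,\tau_+^{\rho-1}/(\rho-1)!\ \ge\ \epsilon,$$

so the gain is admissible.

Let the width of the pulse, and then $\epsilon$, tend to zero. We find that $M_3(I+\alpha E)M_2\in\bar S$, where $M_2$ and $M_3$ do not depend on $\alpha$ and $M_2e_1=2e_3$. Thus

$$g_*T(\alpha)\in\bar S\quad\text{for all }\alpha,\qquad g_*=M_3M_2\in G,\qquad T(\alpha)=M_2^{-1}(I+\alpha E)M_2 .$$

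By a *transvection group* we mean a subgroup $\{I+\alpha vl^{\rm T}:\alpha\in\mathbb R\}$ of $G$ with $l\neq0$, $l^{\rm T}v=0$ and direction $v\notin\mathbb Re_1$. The group $T$ is one, because $e_\rho\ne e_3$. All transvection groups are conjugate in $G$. For odd $\rho$ this follows by extending $e_1,v$ to a basis of $\ker l^{\rm T}$ and then to a basis of determinant one. For even $\rho$ it follows from Witt's theorem, applied to the isotropic pair $e_1,v$.

*Step 4: induction for $\rho\ge4$.* Take a basis $x_1=e_1,x_2,\dots,x_\rho$. For even $\rho$ let it be symplectic, with pairs $(x_1,x_2),(x_3,x_4),\dots$. Let $G_j\subset G$ be the subgroup fixing $x_1,\dots,x_j$. These groups are connected, $G_1=G$, and $G_\rho=\{I\}$.

For $j<\rho$, the orbit $G_jx_{j+1}$ is open in an affine space $x_{j+1}+V_j$, where $V_j$ is $G_j$-invariant:

- for odd $\rho$, $V_j=\mathbb R^\rho$ if $j\le\rho-2$, and $V_{\rho-1}=\operatorname{span}(x_1,\dots,x_{\rho-1})$;
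- for even $\rho$, $V_j$ is the $\omega$-orthogonal complement of $x_1,\dots,x_j$.

In each case, almost every $v\in V_j$ is the direction of a transvection group in $G_j$ that moves $x_{j+1}$. Choose such groups $T_i(\alpha)=I+\alpha v_il_i^{\rm T}$, $i=1,\dots,m$, whose directions form a basis of $V_j$.

We show by induction that $\bar S$ acts transitively on $G/G_j$. This is trivial for $j=1$. Assume it for some $j<\rho$, and put $S_j=\bar S\cap G_j$. An interior point of $\bar S$ can be multiplied by an element of $\bar S$ so as to land in $G_j$. Hence $S_j$ has nonempty interior in $G_j$.

After rescaling the parameter, $T_i=h^{-1}Th$ for some $h\in G$. Transitivity gives $s,s'\in\bar S$ such that $g_i=h^{-1}s$ and $g_i'=s'g_*h$ lie in $G_j$. Then

$$g_i'T_i(\alpha)g_i=s'g_*T(\alpha)s\in S_j .$$

Interleaving these elements with interior points of $S_j$, we see that $S_j$ contains

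$$h_mT_m(\alpha_m)h_{m-1}\cdots h_1T_1(\alpha_1)h_0 \tag{7}$$

for all real $\alpha_i$ and all $(h_0,\dots,h_m)$ in a nonempty open subset of $G_j^{m+1}$.

Let $x=gx_{j+1}$ with $g\in G_j$. Consider two requirements:

- the vectors $h_m\cdots h_iv_i$ form a basis of $V_j$;
- $l_i^{\rm T}h_{i-1}\cdots h_0x\ne0$ for every $i$.

They say that certain analytic functions on the connected group $G_j^{m+1}$ are nonzero. They hold at $(g^{-1},I,\dots,I)$, and hence at some point of our open subset. Fix this point and apply (7) to $x$.

The $i$-th transvection adds a vector $c_iv_i$. Here $c_i$ is $\alpha_i$ times an affine function of $c_1,\dots,c_{i-1}$ that is nonzero at the origin. So every $(c_1,\dots,c_m)$ outside finitely many hyperplanes occurs. The image of $x$ is

$$h_m\cdots h_0x+\sum_ic_i\,h_m\cdots h_iv_i .$$

Therefore $S_jx$ is dense in the orbit. It meets the open set $(\operatorname{int}S_j)^{-1}\tilde x$ for every $\tilde x$ in the orbit, so $S_j$ is transitive on $G_j/G_{j+1}$. Together with the induction hypothesis, this gives transitivity of $\bar S$ on $G/G_{j+1}$.

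Transitivity on $G/G_\rho$ means $\bar S=G$. Theorem 3 is proved. ∎

## 6. Memoryless control for plants with arbitrary relative degree

For $\rho\ge3$ a repelling wall can return the output with larger derivatives than it had on arrival. We therefore make only the lower wall repelling. The upper wall pulls the output in, slows it down, and keeps it forever. Two lemmas supply the last two stages.

**Lemma 1.** *There is a smooth function $F_1$, with compact support in an interval $(0,Y_*)$, such that the following holds for all small $\epsilon_0>0$. If $|v-1|\le\epsilon_0$, the solution of $Y^{(\rho)}=F_1(Y)$ with initial jet $ve_2$ crosses $[0,Y_*]$ with positive velocity. Its exit velocity $\Phi(v)$ satisfies $|2\Phi(v)-1|\le\epsilon_0/2$.*

**Proof.** Choose $M\in\Gamma$ with $Me_1=e_1/2$ and $Me_2=e_3$. For even $\rho$ this is possible because $\omega(e_1,e_2)=\omega(e_1,e_3)=0$. Take $\kappa$ and $\phi$ on $[0,\theta]$ from Theorem 3, and put

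$$Y(\tau)=\int_0^\tau\phi,\qquad Y_*=Y(\theta),\qquad F_1(Y(\tau))=\phi^{(\rho-1)}(\tau).$$

The function $\phi$ is constant near both ends, so $F_1$ has compact support. The function $Y$ is the solution for $v=1$, and $\Phi(1)=1/2$.

Differentiation gives $F_1'(Y(\tau))=\kappa(\tau)$, so the variational equation along $Y$ is (6). The variation with respect to $v$ has final jet $Me_2=e_3$, whose first two entries vanish. Hence $\Phi'(1)=0$, and the claim follows. ∎

**Lemma 2.** *There are a smooth function $F_2(\tau,Y)$, periodic in $\tau$ and zero for $Y\le0$, a set $\mathcal B_\rho$ of the form stated in Theorem 2, and constants $\epsilon_1,C_*>0$ with the following property. Let $\beta\in\mathcal B_\rho$, $0<\mu\le\epsilon_1$, $|r(\tau)|\le\epsilon_1$, and*

$$Z'=NZ+\beta F_2(\tau,Z_1)e_\rho-\mu Z+r . \tag{8}$$

*If $Z_1(\tau_0)=0$ and $|Z(\tau_0)-e_2|\le\epsilon_1$, then $0<Z_1(\tau)\le C_*/\mu$ for all $\tau>\tau_0$.*

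**Proof.** We first choose a periodic $\kappa$ for which (6) has a positive periodic solution $\phi$. We also require the transition matrices $\Psi_\beta(\tau,s)$ of $Z'=(N+\beta\kappa E)Z$ to be bounded uniformly in $\tau$, $s$ and $\beta\in\mathcal B_\rho$.

For even $\rho$, apply Theorem 3 to $M=I$, extend $\kappa$ periodically, and put $\mathcal B_\rho=\{1\}$.

For odd $\rho$, let $M$ fix $e_1$ and rotate the planes $(e_2,e_3),(e_4,e_5),\dots$ by distinct angles in $(0,\pi/2)$. Extend the gain from Theorem 3 to an odd function of period $2\theta$. Then $\phi$ is even, positive and periodic.

Let $\Sigma=\operatorname{diag}(1,-1,1,\dots)$ and $M_\beta=\Psi_\beta(\theta,0)$. The equation is invariant under $\tau\mapsto-\tau$, so

$$\Psi_\beta(\theta,-\theta)=M_\beta\Sigma M_\beta^{-1}\Sigma .$$

This real matrix is similar to its inverse, so its spectrum is symmetric about the unit circle. For $\beta=1$ it equals $M^2$, whose eigenvalues are simple and lie on the circle. By the symmetry they remain on the circle for $\beta$ near $1$, and the real one remains equal to $1$. This gives the required bound on a neighbourhood $\mathcal B_\rho$ of $1$.

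In both cases, rescale $\phi$ so that $\phi\ge1$. Let $\chi$ be smooth and nondecreasing, with $\chi(s)=0$ for $s\le1$ and $\chi(s)=1$ for $s\ge2$. Define $F_2$ by

$$H(\tau,s)=s\big(1+\chi(s)(\phi(\tau)-1)\big),\qquad F_2(\tau,H(\tau,s))=(\partial_\tau+\partial_s)^\rho H(\tau,s).$$

This is well defined because $\partial_sH\ge1$. We have $F_2=0$ for $Y\le1$, and

$$F_2=\kappa Y+\rho\phi^{(\rho-1)}\qquad\text{for }Y\ge Y_1:=2\max\phi .$$

For every $\tau_0$, the function $H(\tau,\tau-\tau_0)$ solves $Y^{(\rho)}=F_2(\tau,Y)$ with initial jet $e_2$.

Consider the linear equation $Y^{(\rho)}=\beta(\kappa Y+\rho\phi^{(\rho-1)})$. For $\beta=1$ it has the solution $\tau\phi(\tau)$. The jet of this solution is $\tau J_1+\Pi_1$, where $J_1$ is the jet of $\phi$ and $\Pi_1$ is periodic with zero first entry.

For odd $\rho$ and $\beta$ near $1$ there is likewise a solution with jet $\tau J_\beta+\Pi_\beta$. Here $J_\beta$ is a periodic solution of the homogeneous system, $\Pi_\beta$ is periodic, and both are continuous in $\beta$. To see this, let $Z\mapsto\mathcal MZ+m$ be the period map. We need

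$$2\theta J_\beta(0)+(I-\mathcal M)\Pi_\beta(0)=m,\qquad J_\beta(0)\in\ker(I-\mathcal M).$$

The left side is a surjective linear function of the unknowns, because the eigenvalue $1$ is simple. So the solution at $\beta=1$ extends continuously.

Below, $o(1)$ tends to zero as $\epsilon_1\to0$ and $\beta\to1$, uniformly in $\tau$ and $\tau_0$. Put $\tau_1=\tau_0+2Y_1$. On $[\tau_0,\tau_1]$, the solution $Z$ differs by $o(1)$ from the jet of $H(\tau,\tau-\tau_0)$. So $Z_1'=1+o(1)$ during the first unit of time, and $Z_1\ge1-o(1)$ on the rest of this interval. Moreover,

$$Z(\tau_1)=2Y_1J_\beta(\tau_1)+\Pi_\beta(\tau_1)+o(1).$$

After $\tau_1$, and as long as $Z_1\ge Y_1$, the vector $X=Z-\Pi_\beta$ satisfies

$$X'=(N+\beta\kappa E-\mu I)X+J_\beta+(r-\mu\Pi_\beta).$$

Apply variation of constants, using the bound on $\Psi_\beta$ and the identity $\Psi_\beta(\tau,s)J_\beta(s)=J_\beta(\tau)$. With $\vartheta=e^{-\mu(\tau-\tau_1)}$ we obtain

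$$Z_1(\tau)=\Big(2Y_1\vartheta+\frac{1-\vartheta}{\mu}\Big)\big(\phi(\tau)+o(1)\big).$$

For small $\epsilon_1$ the first factor lies between $2Y_1$ and $1/\mu$. If $\epsilon_1$ and $\mathcal B_\rho$ are small enough, $Z_1$ therefore never returns to $Y_1$, and $Z_1\le(\max\phi+1)/\mu$. ∎

**Proof of Theorem 2 for $\rho\ge3$.** Take $\epsilon_1$ and $\mathcal B_\rho$ from Lemma 2. Shrink $\mathcal B_\rho$ and choose $\epsilon_0<1$ in Lemma 1 so that $|\beta^{1/\rho}v-1|\le\epsilon_1/2$ whenever $|v-1|\le\epsilon_0$. These choices depend only on $\rho$.

Put $\ell=\delta/8$, and call $y-\gamma^+$ the *height* of the output. We build $k$ as a sum of terms. All estimates are uniform over the data allowed in Theorem 2.

*Step 1: the lower wall.* In the lower strip put $k=KF_0(2(\gamma^--y)/\delta)$. The term added in Step 2 is also nonnegative, and the other terms vanish below height $2\ell$. So $k\ge0$ until the height first reaches $2\ell$.

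Up to that time write $\zeta=\zeta^0+\zeta^+$, where

$$\zeta^+(t)=\beta\int_0^te^{(N-aI)(t-s)}e_\rho\,k(s,y(s))\,ds .$$

All entries of $\zeta^+$ are nonnegative. Since $a\ge1/W$, the remainder $\zeta^0$ is bounded independently of $k$. Hence, while $y>\gamma^--\delta$,

$$\zeta_i\ge-C\ \ (1\le i\le\rho),\qquad\zeta_1^+\le C,\qquad\dot y-\dot\gamma^-\ge-C, \tag{9}$$

with $C$ independent of $k$.

Suppose $y$ first reaches $\gamma^--3\delta/4$ at a time $t$. By (9), it spent the preceding $\delta/(2C)$ units of time where $k\ge K/2$. Thus

$$\zeta_1^+(t)\ge\frac K4\int_0^{\delta/(2C)}e^{-Ws}\frac{s^{\rho-1}}{(\rho-1)!}\,ds .$$

Fix $K$ so that the right side exceeds $C$. This contradicts (9), so the lower wall holds until the height reaches $2\ell$. From now on we include this bounded term in $d$.

The upper wall consists of *sections*. A section with profile $F$, base $y_0\in[0,\delta]$, speed $w>0$ and frequency $\lambda\ge1$ is the term

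$$w\lambda^{\rho-1}F\big(\lambda t,\ \lambda(y-\gamma^+-y_0)/w\big).$$

The profiles $F_0$ and $F_1$ do not depend on the first argument. Introduce the variables

$$\tau=\lambda t,\qquad Z_i=\frac{\zeta_i-(p+a)^{i-1}(\gamma^++y_0)}{w\lambda^{i-2}} .$$

Where no other section acts, (5) becomes

$$Z'=NZ+\beta F(\tau,Z_1)e_\rho-\frac a\lambda Z+r,\qquad|r|\le\frac{W'}{w\lambda}, \tag{10}$$

with $W'$ independent of $y_0$, $w$ and $\lambda$. The bound on $r$ uses $d_1=0$.

*Step 2: the entrance.* The first section has profile $F_0$, base $0$ and speed $\ell\lambda$. It occupies the heights $[0,2\ell]$. If the height never reaches $\ell$, there is nothing more to prove. Otherwise let $t_1$ be the first time it does. We claim that, uniformly as $\lambda\to\infty$,

$$Z(\lambda t_1)-col\{1,\beta^{1/\rho},\dots,\beta^{(\rho-1)/\rho}\}\to0 . \tag{11}$$

Take any sequence of solutions with $\lambda\to\infty$ and $\beta$ convergent. Shift $\tau$ so that $t_1$ corresponds to $\tau=0$. On $[-\lambda t_1,0]$, the entry $Z_1$ and the forcing in (10) are bounded. At the initial time, $Z_1\le0$ and the other entries tend to zero. Hence $Z$ is uniformly bounded: on the first unit interval by Gronwall's inequality, and afterwards by observability of the chain from $Z_1$ on unit intervals. By (9), $Z_i\ge-O(1/\lambda)$ for $i\ge2$.

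A subsequence therefore converges locally uniformly to the jet of a bounded function $Y$ with

$$Y^{(\rho)}=\beta Y_+,\qquad Y(0)=1,\qquad Y',\dots,Y^{(\rho-1)}\ge0 .$$

If $\lambda t_1$ stayed bounded, $Y$ would start at an equilibrium with $Y\le0$, which is impossible. So $Y$ is defined on $(-\infty,0]$. If $Y\le0$ at some point, then before that point $Y$ is a bounded polynomial, hence again an equilibrium. Thus $Y>0$, $Y^{(\rho)}=\beta Y$, and all derivatives of $Y$ are nonnegative.

By Bernstein's theorem on absolutely monotone functions, $Y(\tau)=\int_{[0,\infty)}e^{s\tau}d\nu(s)$ for a positive measure $\nu$. The equation forces $\nu$ to be concentrated at $s=\beta^{1/\rho}$. So $Y=\exp(\beta^{1/\rho}\tau)$, which proves (11).

This limit solution continues to $Y=2$ with positive velocity. Its exit velocity is $c_0\beta^{1/\rho}$, where $c_0>0$ is independent of $\beta$ because $\beta$ only rescales time. Fix a large $\lambda$. By continuous dependence, after $t_1$ the height increases to $y_0=2\ell$. It arrives there with

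$$\left|\frac{\dot y-\dot\gamma^+}{\beta^{1/\rho}w}-1\right|\le\epsilon_0,\qquad|\zeta|\le C', \tag{12}$$

where $w=c_0\ell\lambda$ and $C'$ depends on the choices already made.

*Step 3: deceleration.* Suppose that every solution which reaches height $\ell$ arrives at a height $y_0$ with (12), for some $w$ and $C'$. Add a section with profile $F_1$, base $y_0$, speed $w$ and a new frequency $\lambda$. On arrival,

$$Z=\beta^{1/\rho}ve_2+O(1/\lambda),\qquad Z_1=0,\qquad|v-1|\le\epsilon_0 . \tag{13}$$

As $\lambda\to\infty$, (10) tends to the equation of Lemma 1, with time rescaled by $\beta^{1/\rho}$. So for large $\lambda$ the output crosses the section with increasing height. At the exit it satisfies (12) with $w/2$ in place of $w$ and with a new $C'$. The section has thickness $Y_*w/\lambda$, which can be made as small as we wish.

Repeat this finitely many times, with total thickness at most $\delta/4$, until $C_*Ww\le\delta/4$. The output then satisfies (12) at a height $y_0\le\delta/2$.

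*Step 4: capture.* The last section has profile $F_2$, base $y_0$ and speed $w$. Cut it off to zero between the heights $3\delta/4$ and $\delta$.

On arrival (13) holds. For large $\lambda$, equation (10) is therefore (8) with $\mu=a/\lambda$, and the hypotheses of Lemma 2 are satisfied. At all later times

$$0<y-\gamma^+-y_0=\frac{w}{\lambda}Z_1\le\frac{C_*w}{a}\le\frac\delta4 .$$

So the output neither returns to the earlier sections nor enters the cut-off zone.

The function $k$ is a finite sum of bounded Lipschitz terms that vanish outside the two strips. Theorem 2 is proved. ∎

## 7. Conclusion

For controllable and observable linear plants with scalar input and output and an input disturbance, conditions (a) and (b) decide whether all restrictions (2) can be enforced without memory. A minimum-phase plant of relative degree at least two needs memory exactly when a bounded disturbance can make phase volume grow, that is, when $\sigma\le0$ or $LD\ne0$.

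The result is an existence theorem. The walls become very strong, and a captured output stays near the upper bound under a rapidly oscillating control. We have not estimated the least control effort needed. We also leave open vector outputs, and whether the restriction on the gain for even $\rho\ge4$ can be removed.
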